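# Online Unsplittable Flow with Constant Vertex Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online unsplittable flow problem (UFP) in undirected networks with capacities on the vertices as well as on the edges. The network is known in advance, requests arrive one at a time, and the profit of a request equals its demand. In the $K$-bounded UFP no demand exceeds $1/K$ of the smallest capacity. Azar and Regev gave an $O(Kn^{1/K})$ competitive algorithm and showed that no deterministic algorithm does better. We prove that there is an absolute constant $K_0$ such that, for $K\ge K_0$, every undirected network admits a randomized algorithm with a polylogarithmic competitive ratio against an oblivious adversary. The algorithm never exceeds a capacity and never preempts or reroutes a request. We bound the competitive ratio only, and make no claim about running time.

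## 1 Introduction

An instance of the UFP consists of a capacitated graph and a sequence of requests $(s_j,t_j,d_j)$. Accepting a request means sending its demand $d_j$ along a single path from $s_j$ to $t_j$. The goal is to maximize the accepted demand. Here the graph is undirected, $n$ bounds the number of its vertices and edges, and both vertices and edges have capacities, possibly infinite. A path uses capacity at all of its vertices. The instance is *$K$-bounded* if every demand is at most $u_{min}/K$, where $u_{min}$ is the smallest capacity.

An online algorithm knows the network and must decide on each request, irrevocably, when it arrives. It is $\gamma$-competitive if its expected profit is at least $1/\gamma$ of the optimum on every sequence fixed in advance.

**Previous results:** Awerbuch, Azar and Plotkin [3] obtained the ratio $O(\log n)$ for $K=\Omega(\log n)$. For smaller $K\ge2$, Azar and Regev [5] obtained $O(Kn^{1/K})$, and proved a matching lower bound for deterministic algorithms on a line. These algorithms work in directed graphs, and hence with vertex capacities. For constant $K$ and general networks we know of no better published bound. Randomization gives logarithmic ratios on trees [4] and meshes [17]. In general undirected graphs with $K=1$, even randomized algorithms have a polynomial lower bound [6].

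The offline problem is better understood. Following Rao and Zhou [20] and Andrews [1], Chuzhoy [10] gave a polylogarithmic approximation for undirected disjoint paths with constant edge congestion. Chuzhoy and Li [11] reduced the congestion to 2, and Chekuri and Ene [9] obtained constant vertex congestion. These algorithms begin by decomposing the graph according to the full set of requests, so they do not run online.

Vertex capacities add a further difficulty. An edge-capacitated graph can be approximated by a tree that does not depend on the requests, which gives polylogarithmic oblivious routing [19]. With vertex capacities, oblivious routing must lose a polynomial factor [14].

**Our results:** We show that in undirected networks, randomization reduces the capacity needed for a polylogarithmic ratio to a constant, even with vertex capacities.

- *Online bounded UFP* (Theorem 5.2). For an absolute constant $K_0$, the undirected $K_0$-bounded UFP with profits equal to demands has a $\log^{O(1)}n$ competitive randomized algorithm.
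- *Simultaneous switches* (Theorem 3.1). In a graph of polylogarithmic degree, any number of jointly well-linked sets can be given nonblocking switches with constant total vertex congestion. Each switch serves a random sample of its set, taken at an inverse polylogarithmic rate, with polylogarithmically many exceptions.

The closest result to the second is in [8]. It routes between $k$ pairs of sets with constant congestion, provided each pair can be joined by $k\log^{O(1)}n$ paths. Our losses do not depend on the number of sets.

We decompose the graph recursively by balanced separators and build a switch for each separator. Any path can then be shortened to a sequence of short links between switches. The number of links may double at each level of the recursion, as in the flow shortcuts of [13], so we cannot hope that all the links of a path are free. We show instead that most links can be replaced by a random choice among many alternatives. Such a choice behaves like an edge of large capacity, to which the exponential prices of [3] apply.

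The clustering in Section 3.2 follows ideas of [1, 10]. The rerouting in Section 3.3 is modelled on the use of clique minors in [21]. Choosing a random class of requests is the technique of [4].

## 2 Notation

We assume that $n$ is large and put $L=\lceil4\log_2n\rceil$. A quantity is *polylog* if it is at most $L^{O(1)}$. Graphs may have parallel edges. We write $\delta_J(S)$ for the number of edges of $J$ leaving $S$, and $\mathrm{vol}(S)$ for the sum of the degrees in $S$. The *congestion* of a family of paths or vertex sets is the largest number of members containing one vertex.

A multiset $A$ of vertices is *$\alpha$-well-linked* in $J$ if $\delta_J(S)\ge\alpha\min\{|A\cap S|,|A\setminus S|\}$ for all $S$. An *expander* is a graph whose degrees are bounded by an absolute constant and whose vertex set is 1-well-linked. Expanders of every size exist.

We use the Chernoff and McDiarmid inequalities and the following results, for graphs of size $n^{O(1)}$.

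- **(F1)** [2, 18] If no cut separates more demand pairs than it has edges, the pairs can be routed fractionally with edge congestion $O(L)$.
- **(F2)** [9] If a set of pairs can be routed fractionally with vertex congestion $\kappa\ge1$, then a $1/(\kappa L^{O(1)})$ fraction of them can be routed on paths with congestion $O(1)$.
- **(F3)** [20] Suppose the minimum cut is at least a sufficiently large multiple of $L^5$. If a set of pairs can be routed fractionally with edge congestion 1, then a $1/L^{O(1)}$ fraction of them can be routed on edge-disjoint paths. (Parallel edges and shared terminals can be removed by replacing each vertex with a large clique.)
- **(F4)** [12] Let a graph have $M$ vertices, polylog degree, and a $1/L^{O(1)}$-well-linked vertex set. Then it contains as a minor every graph with $M/L^{O(1)}$ vertices and edges.
- **(F5)** [22] After deleting $k$ edges of an expander, one can delete $O(k)$ vertices so that the remaining vertex set is $\Omega(1)$-well-linked.
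- **(F6)** [16] Given a set $A$, one can adaptively choose $O(L^2)$ pairs of disjoint subsets of equal size so that, whichever perfect matchings between them are returned, $A$ is $\Omega(1)$-well-linked in their union. (For odd $|A|$, play twice, omitting different elements.)
- **(F7)** [7] There is a graph $N_M$ of size $O(M\log^2(2M))$ with $M$ distinguished vertices, in which disjoint pairs of distinguished vertices can be joined online by vertex-disjoint paths that avoid the other distinguished vertices.
- **(F8)** [15] A graph with at most $n$ vertices and minimum cut $\lambda$ has at most $n^{2j}$ cuts of value at most $j\lambda$, for each integer $j\ge1$. So if each cut of value $s$ fails with probability at most $2^{-2Ls/\lambda}$, then some cut fails with probability at most $n^{-3}$.

**Lemma 2.1** *A connected graph with degrees at most $\Delta$, vertex weights at most $\Delta$ and total weight at least $t\ge1$ can be partitioned into connected sets of weight between $t$ and $3\Delta t$.*

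**Proof:** In a rooted spanning tree, repeatedly cut off a lowest subtree of weight at least $t$. Its weight is at most $\Delta+\Delta t$. Merge the final remainder into an adjacent part. ■

**Lemma 2.2** *There is a polylog $\rho$ with the following property. Let $H$ have at most $n$ vertices, at most $n^2$ edges and minimum cut at least $\rho$. Suppose at most $n^2$ pairs are given, and each cut $S$ separates at most $\delta_H(S)/\rho$ of them. Then all the pairs can be routed on edge-disjoint paths.*

**Proof:** Let $1/\rho'$ be the fraction in (F3). Color the edges at random with $R=\lceil\rho'L\rceil$ colors. For large $\rho$, (F8) gives a coloring in which each color has at least a $1/(2R)$ share of every cut. By (F1), the pairs can be routed fractionally within any one color. Apply (F3) in each color in turn to the pairs not yet routed. At most $n^2(1-1/\rho')^R<1$ pairs remain. ■

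## 3 Switches

A *switch* in a graph assigns a connected vertex set to each vertex of some $N_M$, so that the sets of adjacent vertices intersect or are adjacent. The sets of the distinguished vertices are its *lines*. A *connection* between two lines is the union of the sets along a path of $N_M$ joining them. A connection of a line with itself is the line.

If each line takes part in at most $D$ connections, they can all be made online with $2D-1$ copies of the switch, since some copy always has both lines free. Their congestion is then at most $2D-1$ times that of the switch.

**Theorem 3.1** *Let $\Delta$ be polylog, and let $F$ be a graph with at most $n$ vertices and degrees at most $\Delta$. Let $A_1,A_2,\ldots$ be vertex sets of congestion at most $\Delta$ such that*

$$\sum_i\min\{|A_i\cap S|,|A_i\setminus S|\}\le\Delta\,\delta_F(S)\qquad\text{for all }S.\tag{1}$$

*Call $(i,v)$ a pin if $v\in A_i$. There are a polylog $\Lambda$ and a partition of the pins into zones of size at most $\Lambda$ with the following property.*

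*Pad each zone to size $\Lambda$ with dummies and draw two of its elements, all draws being uniform and independent. With probability at least $1-1/n$, we can discard at most $\Lambda$ drawn pins for each $i$ and build a switch for each $i$ so that:*

- *every remaining drawn pin $(i,v)$ is assigned to a line of switch $i$ that contains $v$;*
- *no line is assigned more than $\Lambda$ pins;*
- *the congestion of all the switches together is at most an absolute constant.*

The remaining drawn pins are called *active*. The rest of this section proves the theorem.

### 3.1 A Single Switch

**Lemma 3.2** *Let $J$ be connected with degrees at most $\Delta$. Let $A$ be an $\alpha$-well-linked multiset with multiplicities at most $\Delta$, where $\Delta$ and $1/\alpha$ are polylog. Then $A$ can be partitioned into groups of polylog size so that $J$ has a switch of congestion $O(1)$ with one line for each group, containing that group.*

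**Proof:** We use polylog parameters $t_0$ and $t_1$, with $t_1$ much larger than $t_0$. If $|A|<t_1$, take $V(J)$ as the only line. Otherwise use Lemma 2.1 to partition $J$ into $M_0$ connected *cells*, each with between $t_0$ and $3\Delta t_0$ elements of $A$.

Take a $t_0$-regular graph $E$ on the cells, and represent each end of each edge by a different element of $A$ in its cell. By (F1), the resulting pairs can be routed fractionally with vertex congestion $O(\Delta L/\alpha)$. By (F2), a subgraph $E'$ with at least $M_0t_0/(2\rho_1)$ edges can be routed with congestion $O(1)$. Here $\rho_1$ is polylog and does not depend on $t_0$. By powering a regular expander, we may therefore choose $t_0\ge4\rho_1L$ and $E$ so that the second eigenvalue of $E$ is at most $t_0/(4\rho_1)$.

Split $E'$ recursively along cuts that have fewer edges than their smaller side has vertices. This removes at most $M_0L$ edges. So some final part $S$ is 1-well-linked and spans at least $|S|t_0/(4\rho_1)$ edges. The expander mixing lemma gives $|S|\ge M_0/(4\rho_1)$.

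Now partition $J$ again, into $M$ connected sets with between $t_1$ and $3\Delta t_1$ elements of $A$. These define the groups. For large $t_1$, (F4) gives a minor $N_M$ in $E'[S]$. Replacing its vertices by cells and its edges by their paths gives a switch of congestion $O(1)$ in which each line contains a cell of its own.

It remains to attach the groups. Choose $t_0$ elements of $A$ from each group and $t_0$ from the cell of each line. Well-linkedness gives a flow from the first collection to the second, with one unit per element and edge congestion $1/\alpha$. Each vertex carries at most $2\Delta/\alpha$ units, which we may assume is at most $t_0$. Divide the flow by $t_0$. By integrality, there are $M$ disjoint paths matching the groups to the lines. Add each path, and the connected set of its group, to the line. ■

### 3.2 Expanders in One Cluster

Let $B\ge\Delta$ be a polylog parameter, fixed below. We define a tree of *clusters* on each component of $F$, with the component as its root.

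Let $C$ be a cluster with more than one vertex. Consider the partitions of $C$ in which every part has at most $|C|/2$ vertices and at most $B$ edges to the rest of $C$. The partition into singletons is one of them. Choose one minimizing $\sum\varphi(b)$, where $b$ ranges over these numbers of edges and $\varphi(b)=b\log_2(2b)$. Its parts are the children of $C$.

Let $\Gamma$ be the graph obtained from $F[C]$ by contracting the children and removing loops. A *port* is an end of an edge of $\Gamma$. It is located at a vertex of $F$.

**Lemma 3.3** *Each child is connected, and its ports are $1/L$-well-linked in it. Moreover, $\delta_\Gamma(S)\ge\min\{B,\mathrm{vol}(S),\mathrm{vol}(\bar S)\}/L$ for all $S$.*

**Proof:** Suppose a child splits into parts with $b_1\le b_2$ ports, joined by $k<b_1/L$ edges. Both parts are allowed. Splitting changes the objective by at most $-b_1+2k(\log_2(2B)+2)<0$, a contradiction. Every component of a child has a port, since $C$ is connected. So the child is connected.

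For the last claim, assume $\delta_\Gamma(S)\le B$ and let $S$ be the side with fewer vertices of $F$. Merging $S$ into one part is allowed. Hence $\mathrm{vol}(S)\le\varphi(\delta_\Gamma(S))\le L\delta_\Gamma(S)$. ■

There are at most $L$ levels, so every cluster has $\delta_F(C)\le BL$. By (1), each $A_i$ lies in one component of $F$. We say that it *belongs* to the smallest cluster containing more than half of it. Inequality (1) has two consequences:

- The sets belonging to proper ancestors of a cluster have at most $\Delta BL$ pins in it altogether.
- A set has at most $\Delta BL$ pins outside the cluster to which it belongs.

We discard the pins in the second statement. If a set belongs to a single vertex, or to a cluster with $\mathrm{vol}(\Gamma)<2B$, it has polylog size and we discard all its pins. Each pin discarded here forms its own zone.

**Lemma 3.4** *Let $C$ have $\mathrm{vol}(\Gamma)\ge2B$. The remaining pins of the sets belonging to $C$ can be divided into zones so that the following holds with probability at least $1-n^{-3}$. For each such set $A_i$ there is an expander $E_i$ on its drawn pins, and the edges of all these expanders can be routed in $F[C]$ with total congestion at most an absolute constant $c_1$.*

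**Proof:** *Hubs.* Put $\phi=1/(4L^2)$. Consider sets $X\subseteq V(\Gamma)$ of volume at least $B$ such that every partition $X=X_1\cup X_2$ is crossed by at least $\phi\min\{\mathrm{vol}(X_1),\mathrm{vol}(X_2)\}$ edges. Choose a maximal disjoint family of such sets and call them *hubs*. Let $Y$ be the rest of $V(\Gamma)$. We claim that

$$\delta_\Gamma(Y')\ge\mathrm{vol}(Y')/(2L)\qquad\text{for all }Y'\subseteq Y.\tag{2}$$

Split $Y'$ recursively along cuts violating the expansion condition. This cuts at most $\phi L\,\mathrm{vol}(Y')$ edges. By maximality each final part $P$ has volume less than $B$, so $\delta_\Gamma(P)\ge\mathrm{vol}(P)/L$. Summing over the parts gives (2). In particular a hub exists.

The ports of all the children in a hub are $\phi/(3L)$-well-linked in the subgraph of $F$ that the hub induces. Indeed, given a cut with $k$ edges, move each child to the side holding most of its ports. At most $Lk$ ports move, and the new cut has at most $k+Lk$ edges. So one side originally had at most $Lk+(k+Lk)/\phi$ ports.

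Apply Lemma 3.2 to each hub and to each child in $Y$. The ports are now divided into groups of size at most $g$, where $g$ is polylog and does not depend on $B$.

*Paths to the hubs.* Send $\deg(v)$ units from each $v\in Y$ to the hubs, with edge capacities $4L$ and unit costs. This is feasible by (2). Take an integral flow of minimum cost and integral dual potentials $\pi$ that vanish on the hubs. The potential drops by at least 1 along arcs carrying flow, and by at most 1 along unsaturated arcs.

Let $Y_j=\{\pi\ge j\}$ for $j\ge1$. No flow enters $Y_{j+1}$, so at most $\mathrm{vol}(Y_{j+1})/(4L)$ edges leaving it are saturated. By (2), at least that many are unsaturated, and they end in $Y_j\setminus Y_{j+1}$. Thus $\mathrm{vol}(Y_j)\ge(1+\frac1{4L})\mathrm{vol}(Y_{j+1})$, and $\pi=O(L^2)$.

So each port $p$ gets a path $P_p$ in $\Gamma$, of length $O(L^2)$, from its child to a hub $x(p)$. The path is trivial if $p$ is already in a hub. Every edge lies on at most $4L$ of these paths.

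*Hops.* Fix an expander on the ports of each child in $Y$. A *hop* is a pair of ports $\{p,p'\}$ that forms an edge of $\Gamma$ or of one of these expanders. It *uses* $p$, $p'$ and the ports of the edges of $P_p$ and $P_{p'}$. Let $H_1$ be the graph on the hubs with an edge $x(p)x(p')$ for each hop.

Consider a cut $\mathcal S$ of $H_1$, of value $\kappa$. Let $S$ be the set of children in which most ports have $x(p)\in\mathcal S$. By expansion, at most $\kappa$ ports disagree with the majority in their child. Hence

$$\delta_\Gamma(S)\le2\kappa.\tag{3}$$

Both $S$ and its complement contain a hub. By Lemma 3.3, the minimum cut of $H_1$ is at least $B/(2L)$. If there is only one hub, all statements about cuts are vacuous.

*Removing conflicts.* Two hops conflict if they use ports in the same group. Each hop conflicts with at most $\chi=O(gL^3)$ others. Select each hop with probability $1/(2\chi)$, and keep those that conflict with no other selected hop. By McDiarmid's inequality, any fixed $s$ hops include at least $s/(8\chi)$ kept ones, except with probability $2^{-\Omega(s/\chi^4)}$.

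By Lemma 2.1, partition $\Gamma$ into connected *districts* of volume between $B$ and $3B^2$. Since $\chi$ does not depend on $B$, for large $B$ we can use (F8) to fix an outcome with two properties:

- The graph $H$ of kept hops has at least a $1/(8\chi)$ share of every cut of $H_1$, and its minimum cut is at least $\rho$.
- Each district has a port $p$ whose edge in $\Gamma$ is a kept hop.

Call $x(p)$ the hub of the district and of its pins. The pins of a district form a zone. There are at most $3\Delta B^3L$ of them.

*Routing.* Let $\mathcal S$, $\kappa$ and $S$ be as above. Call a district *bad* if it contains an edge of the cut $S$, or if its chosen port disagrees with the majority in its child. At most $3\kappa$ districts are bad. In every other district, a pin lies in $S$ exactly when its hub lies in $\mathcal S$.

For each $i$, the cut $\mathcal S$ divides the pins of $A_i$ into two classes according to their hubs. Let $M(\mathcal S)$ be the union over $i$ of the smaller classes. By (1) and (3),

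$$|M(\mathcal S)|\le\Delta(2\kappa+BL)+9\Delta B^3L\kappa\le12\Delta B^3L\kappa.$$

Now draw the pins and take any expanders $E_i$. Each edge whose hubs are separated by $\mathcal S$ has an end in $M(\mathcal S)$. The number of draws that fall in $M(\mathcal S)$ is a sum of independent indicators with mean $2|M(\mathcal S)|/\Lambda$. For large $\Lambda$, the number of separated edges therefore exceeds $\kappa/(8\chi\rho)$ with probability at most $2^{-\Omega(\kappa/(\chi\rho))}$.

Choose $B$ large enough for (F8), and then choose $\Lambda$. With probability at least $1-n^{-3}$, Lemma 2.2 routes all the edges of all the $E_i$, between their hubs, on edge-disjoint paths of $H$.

Finally we turn these into paths of $F$. Walk from a pin within its district to the chosen port $p$, and follow $P_p$. Then follow the hops of the path in $H$, and finish symmetrically. Each district has at most two drawn pins, so each district and each kept hop is used $O(1)$ times. Each group is used by at most one kept hop. Hence the passages through hubs and through children in $Y$ need $O(1)$ connections per line, and their switches provide these with congestion $O(1)$. ■

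### 3.3 Combining the Clusters

Nested clusters overlap, so adding the routings of Lemma 3.4 could give congestion $\Omega(L)$. The next lemma moves earlier paths out of the way.

**Lemma 3.5** *Let $\mathcal P$ be a family of paths in $F$ with congestion at most $\ell$, where $\ell\ge1$. Let $X_0\subseteq C$ have size at most $k$, and contain every endpoint of $\mathcal P$ in $C$ and every vertex of $C$ with a neighbor outside $C$. Let $\mathcal K$ be a family of more than $4b\ell k$ pairwise intersecting connected subsets of $C$, with congestion at most $b$. Then the paths can be rerouted, keeping their endpoints, so that:*

1. *no vertex has its load raised above the larger of its old load and $1+b$;*
2. *for some set $S$ of at most $\ell k$ vertices, the load is at most $1+b$ throughout the component of $F[C]-S$ that contains the members of $\mathcal K$ avoiding $S$.*

**Proof:** A separation of a graph is a pair $(X,Y)$ covering its vertices, with no edge between $X\setminus Y$ and $Y\setminus X$. Call it *good* if $Y\setminus X$ contains a member of $\mathcal K$. In that case it contains every member lying in the graph and avoiding $X\cap Y$.

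Let $w_0(v)$ be the larger of 1 and the load of $v$. Among the good separations of $F[C]$ with $X_0\subseteq X$, choose $(X_1,Y_1)$ whose separator $S_1$ has the least weight $z$ under $w_0$. Since $(X_0,C)$ is good, $z\le\ell k$. Put $w_0(v)$ tokens on each $v\in S_1$. With $w=w_0$, every good separation $(X,Y)$ of $F[Y_1]$ satisfies

$$\text{number of tokens in }X\ \le\ w(X\cap Y).\tag{4}$$

Otherwise $(X_1\cup X,Y)$ would be a lighter separation of $F[C]$.

Choose a minimal integer function $1\le w\le w_0$ on $Y_1$ satisfying (4). Call a good separation *tight* if equality holds. The separation $(S_1,Y_1)$ is tight. By minimality, each vertex with $w\ge2$ lies in the separator of a tight separation.

Tight separators have at most $z$ vertices. So if $(X,Y)$ and $(X',Y')$ are tight, then $(X\cup X',Y\cap Y')$ and $(X\cap X',Y\cup Y')$ are good. Each side of (4) has the same sum over the new pair as over the old pair, so both new separations are tight. Hence there is a tight $(X^*,Y^*)$ in which $X^*$ contains $S_1$ and all vertices with $w\ge2$.

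More than $bz$ members of $\mathcal K$ lie in $Y^*\setminus X^*$. We claim that the tokens can be sent within $F[Y_1]$ to distinct such members, under vertex capacities $w$. Otherwise, by max-flow min-cut, there are a vertex set $T$ and a set $\mathcal K'$ of these members such that $T$ separates more than $w(T)+|\mathcal K'|$ tokens from all the other members. Since $|T|+|\mathcal K'|<z$, one of the other members avoids $T$. Its component in $F[Y_1]-T$ gives a violation of (4).

If a path meets $Y_1\setminus X_1$, its first and last vertices in $Y_1$ lie in $S_1$. Give it a token at each of them. Replace its middle part by a path through the two token paths and the two members they reach.

Loads on $S_1$ do not rise, since the capacity of each vertex there is filled by its own tokens. The load is at most $w\le w_0$ on the rest of $X^*$, and at most $1+b$ on $Y^*\setminus X^*$. Take $S=X^*\cap Y^*$. ■

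**Proof of Theorem 3.1:** There are at most $2n$ clusters, so with probability at least $1-1/n$ Lemma 3.4 succeeds in all of them. Process the clusters from the top down. We maintain a family $\mathcal P$ of paths of congestion at most $\ell=1+3c_1$.

When we reach $C$, all endpoints of $\mathcal P$ in $C$ are pins of sets belonging to proper ancestors. So we can take $k=2\Delta BL$ in Lemma 3.5. Let $h$ be a large constant multiple of $k$.

Consider in turn each $A_i$ belonging to $C$. If $E_i$ has no clique minor of order $h$, then it has polylog size by (F4), and we discard its pins. Otherwise, for each branch set of the minor, take the union of the paths of the edges incident with it. These $h$ sets are connected, intersect pairwise, and have congestion at most $b=2c_1$. Apply Lemma 3.5 to them.

The resulting set $S$ meets the paths of $O(k)$ edges of $E_i$. Delete these edges and apply (F5), obtaining $E_i'$ and discarding $O(k)$ pins. Some branch set has lost no vertex and no incident edge. The paths of $E_i'$ therefore lie in the component where $\mathcal P$ has load at most $1+2c_1$. By part 1 of the lemma, this bound persists while the other sets belonging to $C$ are processed. After that, add the paths of all the $E_i'$ to $\mathcal P$. The congestion is still at most $\ell$.

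At the end, apply Lemma 3.2 to each $E_i'$, and replace each pin by the union of the paths of its edges. This gives switches in $F$ of total congestion $O(1)$. The bounds on discarded pins and on group sizes do not depend on $\Lambda$, so we can take $\Lambda$ larger than both. ■

## 4 A Virtual Network

Let $G$ be any undirected graph with at most $n$ vertices. We build a random network of switches that does not depend on the requests. We then show that it can simulate an inverse polylogarithmic fraction of any fixed routing of constant congestion.

### 4.1 Construction

The components of $G$ are *pieces*. The *core* $A_U$ of a piece $U$ is a smallest subset whose removal leaves components with at most $|U|/2$ vertices. These components are again pieces, the children of $U$. There are at most $L$ levels, and the cores partition $V(G)$.

**Lemma 4.1** *Any two subsets of $A_U$ of equal size can be matched by vertex-disjoint paths in $G[U]$.*

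**Proof:** Otherwise Menger's theorem gives a separation $(X,Y)$ with $|X\cap Y|<\min\{|A_U\cap X|,|A_U\cap Y|\}$. We may assume $|X\setminus Y|\le|U|/2$. Then $(A_U\setminus X)\cup(X\cap Y)$ is a smaller core. ■

For pieces $U\subsetneq W$, fix a largest family $\mathcal L(U,W)$ of disjoint paths from $A_U$ to $A_W$ with all vertices but the last in $U$. Let $\hat A_U$ consist of $A_U$ and the next-to-last vertices of these paths, over all $W$. Also apply (F6) to each core, obtaining the matchings from Lemma 4.1.

Let $F$ be the graph on $V(G)$ formed by the matching paths and by the paths of all the $\mathcal L(U,W)$ *without their last edges*. Each vertex lies on $O(L^3)$ of these paths. For any $S$, the quantity $\min\{|\hat A_U\cap S|,|\hat A_U\setminus S|\}$ is at most $O(L)$ times the number of paths made for $U$ that cross $S$. Hence (1) holds for the sets $\hat A_U$ with $\Delta=L^5$.

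Put $\eta=1/(10L)$ and $\varepsilon=\eta^2/(20L)$. We make three independent random choices.

1. Draw pins $(U,v)$ and build a switch for each piece by Theorem 3.1. If this fails, no pin is active.
2. Mark each piece independently with probability $\varepsilon$. A marked piece with no marked proper ancestor is a *connector*. Connectors are disjoint.
3. Choose two levels uniformly and independently. The pieces on these levels are *access pieces*.

A *link* between two pieces consists of an active pin of each, whose vertices are either adjacent or both adjacent to a specified connector. Its *resources* are the two lines and the connector, if any.

For $U\subsetneq W$, a *route* from $U$ to $W$ is a sequence of links joining in turn pieces $U=U_0\supsetneq\cdots\supsetneq U_k$ and then $W$, with all its connectors inside $U$. It has at most $3L$ resources. An *option* between $U$ and $W$ is a distribution on such routes in which every resource has probability at most $L^{-5}$. We view options as undirected edges between pieces.

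An *entrance* from a vertex $s$ to a piece $U$ is an active pin $(U,v)$, either with $v=s$ or together with an access piece containing $s$ and a neighbor of $v$. An *itinerary* from $s$ to $t$ is one of the following:

- an access piece containing both $s$ and $t$;
- entrances from $s$ and from $t$, with a simple path of options between their pieces.

The *entry resources* of an itinerary are its access pieces and the lines of its entrances. There are between one and four of them. Its *usage* $a(x)$ of a resource $x$ is the sum of the probabilities of $x$ in its options. A line of a piece $X$, or a connector $X$, occurs only in options with an end containing $X$. Therefore

$$a(x)\le2L\cdot L^{-5}=2L^{-4}.\tag{5}$$

### 4.2 Simulating a Fixed Routing

**Theorem 4.2** *For every constant $c$ there is a polylog $\beta$ with the following property. Every fixed family $\mathcal Q$ of paths with congestion at most $c$ has a subfamily $\mathcal Q'$, depending on the random choices, with $\mathbb E|\mathcal Q'|\ge|\mathcal Q|/\beta$. Each path of $\mathcal Q'$ has a distribution on itineraries between its endpoints, all with the same entry resources, such that:*

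1. *each line or access piece is an entry resource for at most $\beta$ paths;*
2. *the expected usage of each resource, summed over $\mathcal Q'$, is at most $\beta$.*

Put $\mu=16\Lambda^2L^5/(\varepsilon\eta)$, and let $\theta$ be a polylog that is sufficiently large compared with $\mu$. These parameters appear only in the analysis. We begin with a decomposition of $\mathcal Q$ that does not depend on the random choices.

**Branches and segments.** A *branch* of a piece $U$ is a subpath of a path of $\mathcal Q$, in either direction, whose first vertex $v_0$ is in $A_U$ and whose other vertices, if any, are in $U\setminus A_U$. Its last vertex is its *tip*. For $U\subsetneq W$, a *$(U,W)$-segment* is a branch of $U$ followed by one more edge of the same path, ending in $A_W$.

Each branch has a *chain* $U=U_0\supsetneq U_1\supsetneq\cdots$. If $v_{j-1}$ is not the tip, let $U_j$ be the smallest piece containing all the later vertices. Some of them lie in $A_{U_j}$. Let $v_j$ be the last of these. The subpath from the first of these back to $v_{j-1}$ is a $(U_j,U_{j-1})$-segment, denoted $\tau_j$. The subpath from $v_j$ onward is a branch of $U_j$. We call $(U_j,U_{j-1})$ a *step* of the chain.

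**Families.** We place certain $(U,W)$-segments in families $\Phi(U,W)$.

Take a path of $\mathcal Q$ and the smallest piece $U$ containing it. If fewer than $\theta$ paths have this same $U$, the path will use $U$ as an access piece. Otherwise consider its two branches, from its first and last vertices in $A_U$ to its endpoints.

All these branches descend their chains, with steps $(X,X')$ processed in order of increasing depth of $X$. If at least $\theta$ branches reach a step, each puts its $\tau_j$ into $\Phi(X,X')$ and continues. Otherwise they stop, and each will use the entrance with pin $(X',v_{j-1})$ and access piece $X$. A branch whose chain ends uses the pin of its tip.

Next process the nonempty families $\Phi=\Phi(U,W)$ in order of increasing depth of $U$. A piece contained in $U$ is *major* if it contains the tips of more than $|\Phi|/\mu$ segments of $\Phi$, and *minor* otherwise. There are at most $\mu L$ major pieces. The segments of $\Phi$ descend their chains. Suppose $b$ of them reach a step $(X,X')$.

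- If $X$ is major and $b<\eta|\Phi|/(\mu L^2)$, they are *dropped*. At most $\eta|\Phi|$ segments are dropped in all.
- If $X$ is major and $b\ge\eta|\Phi|/(\mu L^2)$, the step is *fixed* and they continue.
- If $X$ is minor and $b\ge\theta$, they stop and are called *long*. Each puts its $\tau_j$ into $\Phi(X,X')$, and its part from $v_j$ onward into $\Phi(X,W)$.
- If $X$ is minor and $b<\theta$, they stop and are called *short*. Each proposes a link from $(X',v_{j-1})$ through $X$ to the pin of its last vertex in $A_W$.

A segment whose chain ends without stopping is also short. It proposes its last edge as a link.

Every nonempty family has at least $\theta$ segments. The segments produced from one path are nested or edge-disjoint, and none is produced twice. In one family, a vertex lies on at most $2c$ segments.

For a fixed step, the $b$ segments $\tau_j$ and Menger's theorem give $|\mathcal L(X,X')|\ge b/(2c)$. The step proposes the last edges of $\mathcal L(X,X')$ as links.

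**The effect of the marks.** A segment of $\Phi$ is *covered* if its tip lies in a marked major piece. We define good segments and sound families from the bottom up.

A short segment is *good* if it proposes an edge, or if its piece $X$ is marked and no minor piece properly containing $X$ is marked. A long segment is *good* if no minor piece containing $X$ is marked and both $\Phi(X,X')$ and $\Phi(X,W)$ are sound. The family $\Phi$ is *sound* if:

- (a) at most $\eta|\Phi|$ segments are covered;
- (b) at most $\eta|\Phi|$ long segments are not good;
- (c) if at least $\eta|\Phi|$ short segments are uncovered, then at least an $\varepsilon/4$ fraction of them are good.

**Lemma 4.3** *Every family is sound with probability at least $1-\eta/8$.*

**Proof:** We use induction from the bottom up. The soundness of $\Phi(U,W)$ depends only on the marks of pieces contained in $U$.

By Markov's inequality, (a) fails with probability at most $L\varepsilon/\eta=\eta/20$. Now fix the marks of the major pieces. Group the segments by the maximal minor piece containing their tips. Segments that propose an edge are always good. The goodness of any other long or short segment depends only on the marks inside its maximal minor piece. So the groups are independent, and each has at most $|\Phi|/\mu$ segments.

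A long segment fails to be good with probability at most $L\varepsilon+\eta/4\le\eta/2$. A short segment is good with probability at least $\varepsilon/2$. By Chernoff's inequality, (b) fails with probability at most $e^{-\eta\mu/6}$, and (c) with probability at most $e^{-\varepsilon\eta\mu/16}$. The three bounds sum to less than $\eta/8$. ■

A family $\Phi(U,W)$ is *live* if it is sound and no proper ancestor of $U$ is marked. In a live family, an uncovered good long segment leads to two live families. An uncovered good short segment proposes an edge or an actual connector.

**Proof of Theorem 4.2:** *Links.* Fix the marks. Consider $N$ proposed links, each an edge or passing through a connector. Suppose they involve at most $\mu L+1$ switches and each pin occurs at most $2c$ times.

Both pins of a link are drawn with probability at least $\Lambda^{-2}$, and a zone affects at most $2c\Lambda$ links. By McDiarmid's inequality, at least $N/(2\Lambda^2)$ links have both pins drawn, except with probability $e^{-N/(8c\Lambda^5)}$. Discarded pins destroy at most $2c\Lambda(\mu L+1)$ of them.

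Apply this to the links of each fixed step. Apply it also to the uncovered good short segments of each live family in which the hypothesis of (c) holds. There are at most $2nL$ such collections, and each has $N\ge\varepsilon\eta\theta/(4c\mu L^2)$. Since $\theta$ is large, with probability $1-O(1/n)$ Theorem 3.1 succeeds and a $1/(4\Lambda^2)$ fraction of every collection consists of actual links. If this event fails, let $\mathcal Q'$ be empty. Assume now that it holds.

*Options.* For a fixed step, the uniform distribution on its actual links is an option, since a line lies in at most $\Lambda$ of them.

Let $\Phi$ be live and satisfy the hypothesis of (c). Its *short option* chooses uniformly an uncovered good short segment whose link is actual. It follows the fixed steps of that segment, choosing a uniform actual link for each, and ends with the segment's own link.

There are at least $\varepsilon\eta|\Phi|/(16\Lambda^2)$ segments to choose from. A connector is minor, so it occurs for at most $|\Phi|/\mu$ of them, and its probability is at most $L^{-5}$. A line occurs in at most $2c\Lambda$ of their links, and a route has at most two fixed steps at its switch. So for large $\theta$ a line also has probability at most $L^{-5}$. Thus the short option is indeed an option.

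*Walks.* In a live family, *retain* the uncovered good long segments. Retain also the uncovered short segments if there are at least $\eta|\Phi|$ of them. At least $(1-4\eta)|\Phi|$ segments are retained.

Define a random walk of options from $U$ to $W$ by picking a retained segment uniformly. If it is short, take the short option. If it is long, take the options of its fixed steps, then the walk of $\Phi(X,X')$ in reverse, and then the walk of $\Phi(X,W)$.

Let $\mathcal Q'$ consist of the paths whose intended access pieces were chosen, whose intended pins are active, and whose two branches put segments only into live families. For such a path, concatenate the walks of these families and remove cycles. This gives its random itinerary.

*The size of $\mathcal Q'$.* A path needs at most $2L$ families. They are all live with probability at least $1-2L(\eta/8+L\varepsilon)\ge1/2$. Independently, its pins are drawn and its levels are chosen with probability at least $1/(\Lambda L)^2$.

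Each switch holding an intended entrance pin is reached by at least $\theta$ of the branches. So there are at most $2L|\mathcal Q|/\theta$ such switches, and the discarded pins of each affect at most $c\Lambda$ paths. Hence

$$\mathbb E|\mathcal Q'|\ge|\mathcal Q|\left(\frac1{2\Lambda^2L^2}-\frac{2c\Lambda L}{\theta}-O(1/n)\right)\ge\frac{|\mathcal Q|}{4\Lambda^2L^2}.$$

*Loads.* A line is an entry resource for at most $c\Lambda$ paths, and an access piece for at most $(L+1)\theta$ paths. This proves part 1.

Each segment of a family accounts either for at most one call of the family's walk, or for one call each time the long segment that produced it is picked. By induction from the top, every segment is picked at most $(1-4\eta)^{-L}\le2$ times in expectation. Now sample a route from every option used. A short segment is then chosen by its short option at most $\beta_0=32\Lambda^2/\varepsilon$ times in expectation. There are three kinds of usage to bound.

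- A connector $X$ is proposed by at most $\theta L^3$ segments. The pieces $X'$, $U$ and $W$ are all ancestors of $X$, and each choice of them contributes fewer than $\theta$.
- A pin occurs in the links of at most $2cL^2+2cL$ short segments. As the first pin of a link, it occurs in at most $L^2$ families. As the last pin, it ends at most $2cL$ segments. A line has at most $\Lambda$ pins.
- A fixed step reached by $b$ segments is traversed at most $\beta_0b$ times in expectation, and has at least $b/(8c\Lambda^2)$ actual links. A switch is an end of a fixed step in at most $L^2$ families, and each family has at most $\mu L^2$ fixed steps.

Each kind contributes a polylog amount to any resource. This proves part 2. ■

## 5 Online Algorithms

### 5.1 Algorithm for Unit Demands

In this section a request is a pair of vertex sets of $G$, and it is served by any path between them. The algorithm keeps a counter $Z(x)$, initially zero, for each line and connector. There are at most $n^2$ counters. For an itinerary with usage $a$, put $z(x)=L^4a(x)/2$. By (5), $0\le z(x)\le1$.

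> $NROUTE$:
> build the virtual network of Section 4.1
> for each request
> &emsp; if it has an itinerary with untaken entry resources and $\sum_xz(x)(2^{Z(x)}-1)<n^2$
> &emsp;&emsp; *admit* the request: take these entry resources and add $z$ to $Z$
> &emsp;&emsp; for each option of the itinerary in turn
> &emsp;&emsp;&emsp; draw $L$ independent routes from it
> &emsp;&emsp;&emsp; select one sharing no resource with any route drawn for an earlier option
> &emsp;&emsp; accept the request if every selection succeeded, and otherwise reject it
> &emsp; else reject the request

Earlier options include those of earlier requests. Itineraries are chosen by a fixed rule that ignores the routes drawn. Taking a line as an entry resource does not prevent its use in a route. For an accepted request, we connect consecutive lines through their switches and choose a path in the resulting connected set.

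**Theorem 5.1** *The paths of $NROUTE$ have congestion at most an absolute constant $K_0$. For every constant $c$, the expected number of accepted requests is at least $1/L^{O(1)}$ times the number that can be served with congestion $c$.*

**Proof:** Each connector and each access piece is used at most once, which contributes congestion at most 3. Each line is used at most once as an entry resource and at most once in a selected route. It therefore takes part in at most two connections, and three copies of the switches suffice. This gives $K_0$, which does not depend on $c$.

Let $\mathcal Q$ be an optimal solution with congestion $c$. Fix the virtual network, and let $A$ be the number of admitted requests. Since $2^z-1\le z$ on $[0,1]$, an admission raises $\sum_x(2^{Z(x)}-1)$ by at most $\sum_xz(x)2^{Z(x)}\le2n^2$. So at the end

$$\sum_x(2^{Z(x)}-1)\le2n^2A.\tag{6}$$

Consider the requests of $\mathcal Q'$ that were not admitted. At most $4\beta A$ of them have a taken entry resource. For each of the others, every itinerary in its distribution has $\sum_xz(x)(2^{Z(x)}-1)\ge n^2$ at the end. Sum these inequalities and use Theorem 4.2 and (6). There are at most $L^4\beta A$ such requests. Hence

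$$|\mathcal Q'|\le(1+4\beta+L^4\beta)A.$$

It remains to show that an admitted request is accepted with probability at least $1/2$. Each admission takes an entry resource, so $A\le n^2$. By (6), $Z(x)\le2L$ for all $x$. Thus the total usage of each resource is at most $4L^{-3}$.

Consider one option of an admitted request. For each earlier drawn route, consider the probability that a route of this option shares a resource with it. These quantities are independent random variables, each at most $3L\cdot L^{-5}$. Their expected sum is at most $L\cdot3L\cdot4L^{-3}=12/L$. By Chernoff's inequality, the sum exceeds $1/2$ with probability at most $n^{-4}$.

If the sum is at most $1/2$, all $L$ draws fail with probability at most $2^{-L}\le n^{-4}$. An itinerary has at most $n$ options, so the request is accepted with probability at least $1/2$. The theorem follows from $\mathbb E|\mathcal Q'|\ge|\mathcal Q|/\beta$. ■

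### 5.2 A Combined Algorithm

**Theorem 5.2** *For $K\ge K_0$, the $K$-bounded UFP in undirected networks with vertex and edge capacities, and with profits equal to demands, has a randomized online algorithm that is $\log^{O(1)}n$ competitive against an oblivious adversary.*

**Proof:** Subdivide the edges, so that only vertices have capacities $u(v)$. On $L$-bounded instances, algorithm $BKROUTE$ of [5, Theorem 4.1 and Section 6.1] is online and $O(L)$ competitive. It handles vertex capacities by the usual splitting of vertices into arcs.

We divide the requests into $O(\log L)$ classes, choose one class uniformly, and reject all requests outside it. It suffices to give a polylog competitive algorithm for each class.

The first class consists of the requests with $d_j\le u_{min}/L$. For it we run $BKROUTE$.

The second class consists of the other requests whose endpoints are joined by a path with all capacities at least $nLu_{min}$. For it we run $BKROUTE$ on the vertices of capacity at least $Lu_{min}$. The optimal paths that leave this subgraph carry total demand at most $nLu_{min}$. So their requests alone could all be routed on their paths of large capacity. The restriction therefore loses at most a factor of 2.

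Every path of a remaining request meets a vertex of capacity less than $nLu_{min}$. So we may lower all capacities to at most $n^2Lu_{min}$ without changing their optimum. Divide these requests into classes with demands in $(D/2,D]$, where $D=2^{-i}u_{min}/K_0$.

For such a class, replace each vertex $v$ by $\lfloor u(v)/(K_0D)\rfloor\ge1$ copies, making copies of adjacent vertices adjacent. The new graph has size $n^{O(1)}$. A request asks for a path from a copy of $s_j$ to a copy of $t_j$. Paths with congestion $K_0$ in the new graph respect the original capacities. Conversely, an optimal solution has at most $2u(v)/D$ paths through $v$, and they can be spread over the copies with congestion at most $4K_0$. Apply Theorem 5.1 with $c=4K_0$. ■

## 6 Conclusion

In undirected networks, a constant ratio between capacities and demands suffices for a polylogarithmic competitive ratio, even when the capacities are on the vertices. Randomization is necessary by [5], and some slack in the capacities is necessary by [6].

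We have not optimized $K_0$ or the exponent of the logarithm, and the proof does not give $K_0=2$. It would be interesting to know whether vertex capacity 2 suffices. Our construction also uses minimum separators and extremal partitions, and we leave a polynomial time implementation open.
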